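\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,bm,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vct}{\mathbf{v}}
\newcommand{\uvec}{\mathbf{u}}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}

\title{One Potential Suffices:\\ Weighted Stationarity of AdamW Under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

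\begin{document}
\maketitle

\begin{abstract}
When gradient noise has only a finite $p$th moment, AdamW with equal memories and no weight decay attains the rate $O(T^{-(p-1)/(3p-2)})$ in a weighted stationarity metric. The proof of \citet{yu2026open} expands the momentum error over its whole history and applies the von Bahr--Esseen inequality twice. We obtain the same theorem, with small absolute constants, by summing a one-step inequality. The potential is the objective plus a smoothed $\ell_1$ norm of the momentum error. Heavy tails, mini-batching and momentum are all handled by one scalar Taylor bound, and no martingale moment inequality is needed. We also give a shorter proof of the accompanying corridor lower bound.
\end{abstract}

\section{Introduction}

Stochastic gradients in deep learning often have heavy tails~\citep{simsekli2019,zhang2020}, which motivates assuming only a finite $p$th noise moment for some $p\in(1,2]$. Normalized and sign-based momentum methods converge in this model at the rate $O(T^{-(p-1)/(3p-2)})$~\citep{hubler2025,liu2025,yu2026sign}. \citet{yu2026open} ask whether AdamW~\citep{kingma2015,loshchilov2019} does too. Their main positive result gives this rate when each gradient coordinate is weighted by the size of Adam's normalized update. They complement it with a corridor instance on which the unweighted gradient stays large. Subsequent work has concentrated on unweighted criteria. \citet{kimfan2026} attain the $\ell_1$ rate with coordinate-wise denominator offsets and rule out a dimension-free guarantee with a shared offset for $p<2$, while \citet{jin2026} find the sharp squared-gradient rates for $\beta_2=1-1/T$.

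The shortest proof of the weighted bound that we know is the original one. It follows the template of \citet{cutkosky2020}. The momentum error is unrolled into an initial term, a sum of gradient increments and a sum of noise terms, and each part is estimated through a geometric series. The noise part needs the inequality of \citet{vonbahr1965} inside each mini-batch and again, in martingale form, across time. The closest alternative is due to \citet{he2025}, who analyze normalized momentum methods by adding the $p$th power of the momentum error to the objective. A $p$th power, however, is not Lipschitz, and it does not match the first-power error in the descent inequality. Unsquared norms do match it, and they appear in potentials for normalized error feedback~\citep{khirirat2024}, but their corner at zero prevents centered noise from cancelling in a single step.

Our proof rounds that corner at the scale of the target accuracy. The rounded norm is still Lipschitz, so it absorbs the movement of the gradient. It is also smooth, so each fresh sample costs only a Taylor remainder. This removes the unrolling, the geometric series, both uses of von Bahr--Esseen and the passage from $p$th moments of sums back to first moments. The rounding is the classical pseudo-Huber function~\citep{huber1964,charbonnier1994}, and Huber-type functions also appear in the study of moment inequalities~\citep{pinelis2015}. Our contribution is to place this function in the potential. The descent step, the alignment inequality and the parameter scaling are as in \citet{yu2026open}.

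\section{Setup}

Consider a differentiable objective $f:\R^d\to\R$ with finite initial gap $\Delta=f(\x_1)-\inf f$. We take $\Delta>0$, since otherwise $\x_1$ is already optimal. Let $\g_t$ be the mean of $B$ samples $\g_t^1,\dots,\g_t^B$, which are independent given the history $\F_{t-1}$. Without weight decay, AdamW starts from $\m_0=\vct_0=\mathbf 0$ and runs
\begin{equation}\label{eq:adam}
\begin{gathered}
 \m_t=\beta_1\m_{t-1}+(1-\beta_1)\g_t,\qquad
 \vct_t=\beta_2\vct_{t-1}+(1-\beta_2)\g_t\odot\g_t,\\
 \uvec_t=\frac{\m_t}{\sqrt{\vct_t}+\eps_t},\qquad
 \x_{t+1}=\x_t-\eta_t\uvec_t .
\end{gathered}
\end{equation}
Here $\beta_1,\beta_2\in[0,1)$, the schedules $\eta_t,\eps_t$ are nonnegative, operations act coordinate-wise, and $0/0=0$.

The assumptions are those of the \emph{clean specialization} in \citet{yu2026open}. Fix $p\in(1,2]$ and vectors $\bL,\bsigma$ with positive entries, and put $D=\operatorname{diag}(\bL)$ and $\norm{\z}_D^2=\z^\top D\z$. The curvature condition is
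\begin{equation*}\tag{GC}\label{eq:gc}
 \norm{\nabla f(\x+\s)-\nabla f(\x)}_{D^{-1}}\le\norm{\s}_D
 \qquad\text{for all }\x,\s\in\R^d .
\end{equation*}
We abbreviate $L=\norm{\bL}_1$ and $\h_t=\nabla f(\x_t)$. The noise condition is
\begin{equation*}\tag{HT}\label{eq:ht}
 \E[\g_t^b\mid\F_{t-1}]=\h_t,\qquad
 \E\bigl[|g_{t,i}^b-h_{t,i}|^p\mid\F_{t-1}\bigr]\le\sigma_i^p
 \qquad\text{for all }t,b,i .
\end{equation*}

\section{Weighted Benchmark}

The weighted stationarity measure and the target rate are
\[
 S_t=\sum_{i=1}^d\abs{u_{t,i}}\abs{h_{t,i}},
 \qquad
 \Gamma_T=(\Delta L)^{\frac{p-1}{3p-2}}\norm{\bsigma}_1^{\frac{p}{3p-2}}(BT)^{-\frac{p-1}{3p-2}} .
\]
The main result is the following explicit form of Proposition~1 of \citet{yu2026open}. All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}[Weighted stationarity at the heavy-tailed rate]\label{prop:weighted}
Assume \eqref{eq:gc} and \eqref{eq:ht}. Run \eqref{eq:adam} with $\eta_t=\eta>0$, any $\eps_t\ge0$, and $\beta_1=\beta_2=\beta=1-\rho\in(0,1)$. Then, for every $T\ge1$,
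\begin{equation}\label{eq:general}
 \frac1T\sum_{t=1}^T\E[S_t]
 \le\frac{2\Delta}{\eta T}
 +\frac{2\eta L}{\rho}\Bigl(1+\frac1{\rho T}\Bigr)
 +6\norm{\bsigma}_1\Bigl(\frac{\rho}{B}\Bigr)^{\frac{p-1}{p}} .
\end{equation}
In particular, let $T$ be large enough that
$\rho_\star=B\bigl(\Delta L/(\norm{\bsigma}_1^2BT)\bigr)^{p/(3p-2)}<1$.
The choices $\rho=\rho_\star$ and $\eta=\sqrt{\Delta\rho/(LT)}$ give
\begin{equation}\label{eq:rate}
 \frac1T\sum_{t=1}^T\E[S_t]\le\Bigl(10+\frac{2}{\rho T}\Bigr)\Gamma_T .
\end{equation}
This is $O(\Gamma_T)$ when $\rho T\gtrsim1$, and at most $12\Gamma_T$ when $\rho T\ge1$.
\end{proposition}

\begin{remark}
Both $\rho_\star<1$ and $\rho_\star T\ge1$ hold for all large $T$. The first condition describes the noise-dominated regime, which the original proof also needs in order to choose $1-\beta_1\asymp\rho_\star$. Outside it, take $\rho=1/2$ and the same formula for $\eta$. For $T\ge2$, \eqref{eq:general} then gives $6\Gamma_T+9\sqrt{\Delta L/T}=(6+9\sqrt{\rho_\star})\Gamma_T$, so every regime $\rho_\star\lesssim1$ is covered. Some such restriction is necessary. With exact gradients, $\eps_1=0$ and $\rho T\ge1$, the left side of \eqref{eq:rate} is at least $S_1/T\ge T^{-3/2}\norm{\h_1}_1$, whereas $\Gamma_T\to0$ as $\bsigma\to\mathbf 0$.
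\end{remark}

\section{Technical Mechanisms}

This section gives the one-step inequality behind Proposition~\ref{prop:weighted} and then turns to the corridor. Define the smoothing scales and the smoothed $\ell_1$ norm by
\[
 \tau_i=\sigma_i\Bigl(\frac{\rho}{B}\Bigr)^{\frac{p-1}{p}},\qquad
 \tau=\sum_i\tau_i,\qquad
 \psi_i(y)=\sqrt{y^2+\tau_i^2}-\tau_i,\qquad
 \Psi(\z)=\sum_i\psi_i(z_i).
\]
We have $\abs{\psi_i'}\le1$ and $0\le\psi_i''\le1/\tau_i$. Thus $\Psi$ is convex and $1$-Lipschitz for $\norm{\cdot}_1$. It is nonnegative, vanishes at zero, and satisfies $\Psi(\z)\le\norm{\z}_1\le\Psi(\z)+\tau$.

\begin{proposition}[One-step decrease]\label{prop:step}
In the setting of Proposition~\ref{prop:weighted}, let $r=2\eta/\rho$ and
\[
 V_t=f(\x_t)-\inf f+\beta r\,\Psi(\m_{t-1}-\h_t)\ge0 .
\]
Then $\E[V_{t+1}]\le\E[V_t]-\eta\,\E[S_t]+\eta(rL+6\tau)$ for every $t\ge1$.
\end{proposition}

The proof uses two properties of the update, namely $\abs{u_{t,i}}\le1$ and $u_{t,i}m_{t,i}\ge0$. It needs no lower bound on $\abs{u_{t,i}}$, and the corridor result of \citet{yu2026open} shows that Adam's steps can be too small to reduce the unweighted gradient. We state that result with explicit values for its universal constants.

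\begin{proposition}[Slow progress along a corridor]\label{prop:corridor}
Let $p\in(1,2)$ and $d=B=1$. Run \eqref{eq:adam} from $x_1=0$ with $\eps_t=0$ and $\beta_1^2<\beta_2$, and write $\rho_j=1-\beta_j$, where $\rho_2\le1/2$. Given $\mu,R,\sigma>0$ and $\delta\in(0,1/2)$, put
\[
 \ell=\log\frac1\delta,\quad q=\rho_2\ell,\quad M=\sigma q^{-1/p},\quad
 K=\Bigl\lceil\frac4{\rho_2}\Bigr\rceil,\quad
 C_\beta=\frac{\rho_1}{\sqrt{\rho_2(1-\beta_1^2/\beta_2)}},
\]
and suppose $q\le1/2$ and $M\ge2\mu$. There are a $C^\infty$ function $f$, with smoothness $L\asymp\mu/R$ and gap $\Delta\asymp\mu R$, and an unbiased oracle, with conditional $p$th noise moment at most $2\sigma^p$, that have the following property. Whenever $T>K$ and
\begin{equation}\label{eq:budget}
 C_\beta\sum_{t=1}^K\eta_t
 +\Bigl[91\Bigl(\frac\mu\sigma+\rho_1^{\frac{p-1}{p}}\Bigr)\rho_2^{\frac{2-p}{2p}}\ell^{\frac1p}+C_\beta\delta\Bigr]
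 \sum_{t=K+1}^T\eta_t\le\frac R4,
\end{equation}
the iterates satisfy $T^{-1}\sum_{t=1}^T\E[\abs{f'(x_t)}]\ge\mu/2$.
\end{proposition}

We keep the two-point oracle and the displacement argument of the original proof. Since all outliers are negative, the momentum is bounded above on every sample path. \citet{kim2026} uses this observation for a finite-variance oracle with outlier probability $\rho_2$. Here it replaces the von Bahr--Esseen step. To retain the factor $\ell^{1/p}$ in \eqref{eq:budget}, we count all recent outliers in the denominator.

\appendix

\section{Derivations Behind the Results}\label{app:proofs}

\paragraph{Curvature in the $\ell_\infty$ geometry.}
We have $\norm{\s}_D\le\sqrt L\norm{\s}_\infty$ and, by Cauchy--Schwarz, $\norm{\z}_1\le\sqrt L\norm{\z}_{D^{-1}}$. Hence \eqref{eq:gc} gives the first inequality below, and integration along a segment gives the second:
\begin{equation*}\tag{D}\label{eq:descent}
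 \norm{\nabla f(\x+\s)-\nabla f(\x)}_1\le L\norm{\s}_\infty,
 \qquad
 f(\x+\s)\le f(\x)+\ip{\nabla f(\x)}{\s}+\tfrac L2\norm{\s}_\infty^2 .
\end{equation*}

\paragraph{Proof of Proposition~\ref{prop:step}.}
Convexity and induction give $m_{t,i}^2\le\beta m_{t-1,i}^2+\rho g_{t,i}^2\le v_{t,i}$, so $\norm{\uvec_t}_\infty\le1$. In particular, each $\x_t$ is bounded and all expectations below are finite.

Put $\evec_t=\m_t-\h_t$. Since $u_{t,i}m_{t,i}\ge0$, the triangle inequality gives
\[
 S_t\le\ip{\uvec_t}{\m_t}+\norm{\evec_t}_1
 \le\ip{\uvec_t}{\h_t}+2\norm{\evec_t}_1
 \le\ip{\uvec_t}{\h_t}+2\Psi(\evec_t)+2\tau .
\]
Apply \eqref{eq:descent} and the Lipschitz property of $\Psi$, and then use this bound and $2\eta+\beta r=r$:
\begin{equation}\label{eq:path}
\begin{aligned}
 V_{t+1}
 &\le f(\x_t)-\inf f-\eta\ip{\uvec_t}{\h_t}+\tfrac12\eta^2L+\beta r\bigl(\Psi(\evec_t)+\eta L\bigr)\\
 &\le f(\x_t)-\inf f+r\Psi(\evec_t)-\eta S_t+\eta(rL+2\tau).
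\end{aligned}
\end{equation}

It remains to average $\Psi(\evec_t)$ over the current batch. The bounds on $\psi_i'$ and $\psi_i''$, together with $1<p\le2$, show that for all $y,z\in\R$,
\begin{equation}\label{eq:taylor}
 \psi_i(y+z)-\psi_i(y)-\psi_i'(y)z
 \le\min\Bigl\{2\abs z,\frac{z^2}{2\tau_i}\Bigr\}
 \le2\tau_i\abs{z/\tau_i}^p .
\end{equation}
In the identity $\evec_t=\beta(\m_{t-1}-\h_t)+\sum_{b=1}^B\frac\rho B(\g_t^b-\h_t)$, add the $B$ samples one at a time. Apply \eqref{eq:taylor} to each addition, conditionally on $\F_{t-1}$ and the earlier samples. By \eqref{eq:ht}, the linear term has mean zero and the remainder has mean at most $2\tau_i(\rho\sigma_i/(B\tau_i))^p=2\tau_i\rho/B$. Summing over $b$ and $i$, and using $\Psi(\beta\z)\le\beta\Psi(\z)$ from convexity, yields
\[
 \E[\Psi(\evec_t)]\le\beta\,\E[\Psi(\m_{t-1}-\h_t)]+2\rho\tau .
\]
Substitute this into the expectation of \eqref{eq:path}. Since $2r\rho\tau=4\eta\tau$, the claim follows. \qed

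\paragraph{Proof of Proposition~\ref{prop:weighted}.}
Taking $\x=\x_1$ and $\s=-r\operatorname{sign}(\h_1)$ in \eqref{eq:descent} shows that $r\norm{\h_1}_1\le\Delta+r^2L/2$. Hence $V_1\le2\Delta+r^2L/2$. Summing Proposition~\ref{prop:step} over $t$ and using $V_{T+1}\ge0$ gives
\[
 \frac1T\sum_{t=1}^T\E[S_t]\le\frac{2\Delta+r^2L/2}{\eta T}+rL+6\tau,
\]
which is \eqref{eq:general}. For the stated parameters, $\Delta/(\eta T)=\eta L/\rho=\tau=\Gamma_T$, which gives \eqref{eq:rate}. \qed

\paragraph{Proof of Proposition~\ref{prop:corridor}.}
Take $f(x)=\mu R\log(1+e^{2+x/R})$. Then $L=\mu/(4R)$ and $\Delta=\mu R\log(1+e^2)$. Moreover, $0<f'<\mu$ everywhere and $f'\ge2\mu/3$ on $[-R,\infty)$. Let $g_t=f'(x_t)+\xi_t$ with independent $\xi_t$, equal to $-M$ (an outlier) with probability $q$ and to $qM/(1-q)$ otherwise. The noise is centered, and
$\E[\abs{\xi_t}^p]=\sigma^p\bigl(1+(q/(1-q))^{p-1}\bigr)\le2\sigma^p$.

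Two bounds hold on every path. Each sample is at most $\mu+2qM$, so $m_t\le\mu+2qM$. Also $\abs{u_t}\le C_\beta$, because Cauchy--Schwarz gives
\[
 m_t^2\le\rho_1^2\sum_{k=0}^{t-1}(\beta_1^2/\beta_2)^k\,\sum_{k=0}^{t-1}\beta_2^kg_{t-k}^2\le C_\beta^2v_t .
\]

Fix $t>K$, and let $N$ count the outliers among the last $K$ samples. Since $qK\ge4\ell$,
\[
 \Pr(N<\ell)\le e^\ell\,\E[e^{-N}]\le e^\ell(1-q/2)^K\le e^{-\ell}=\delta .
\]
Each of these outliers has $g_s^2\ge M^2/4$. Its weight in $v_t$ is at least $\rho_2\beta_2^{4/\rho_2}\ge\rho_2/4^4$, as $\rho_2\le1/2$. Thus $N\ge\ell$ implies $v_t\ge qM^2/4^5$, and then $u_t^+=\max\{u_t,0\}$ satisfies
\[
 u_t^+\le\frac{32(\mu+2qM)}{\sqrt q\,M}
 =32\,\frac\mu\sigma\,q^{\frac{2-p}{2p}}+64\sqrt q
 \le64\sqrt2\Bigl(\frac\mu\sigma+\rho_1^{\frac{p-1}{p}}\Bigr)\rho_2^{\frac{2-p}{2p}}\ell^{\frac1p}.
\]
The last step uses $\ell>1/2$ and $\rho_2<1-\beta_1^2\le2\rho_1$. When $t\le K$ or $N<\ell$, use $u_t^+\le C_\beta$ instead. Since $64\sqrt2<91$, condition \eqref{eq:budget} gives $\sum_{s=1}^T\eta_s\E[u_s^+]\le R/4$.

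For each $t\le T$ we have $-x_t\le\sum_{s=1}^T\eta_su_s^+$, so Markov's inequality gives $\Pr(x_t<-R)\le1/4$. Therefore $\E[\abs{f'(x_t)}]\ge\frac34\cdot\frac{2\mu}3=\mu/2$. \qed

\end{document}
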